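\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Cost of Certifying a Proximal Linear Step:\\ Sharp Inner Complexity for Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the inexact proximal linear algorithm of Zheng, Ma and Xue for robust phase retrieval. The algorithm runs FISTA on the dual of each subproblem until a low accuracy or a high accuracy test is passed. The best known bounds on the total number of FISTA iterations are of order $1/\epsilon$ for both tests. We show that the two costs are exponentially far apart. The low accuracy test costs $O(\log(1/\epsilon))$ if FISTA is warm started, and $\Theta(\epsilon^{-1/2})$ in the worst case if it is not. The high accuracy test costs $O(1/\epsilon)$ for every $\epsilon$ and $O(\epsilon^{-1/2})$ at the accuracies reached by the iterates, and both exponents are sharp even with a warm start. Almost all of this work goes into the dual certificate. A slightly weaker test gives superlinear outer convergence at total cost $O(\log(1/\epsilon))$.
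\end{abstract}

\section{Introduction}
In robust phase retrieval (RPR), a signal $x_\star\in\R^n$ is to be found, up to sign, from measurements $b_1,\ldots,b_m$. Most of them equal $(a_i^\top x_\star)^2$, and the others are outliers. Duchi and Ruan \cite{DR} recover the signal by solving
\begin{equation}\label{rpr}
\min_{x\in\R^n}F(x):=\frac1m\big\||Ax|^2-b\big\|_1,
\end{equation}
where $A$ has rows $a_i^\top$ and the square is taken entrywise. When $F$ is sharp, their proximal linear algorithm converges quadratically, but each step requires the exact solution of a nonsmooth convex subproblem.

Zheng, Ma and Xue \cite{ZMX} introduced an implementable version, IPL+FISTA. It applies an accelerated gradient method to the dual of the subproblem and stops when the duality gap is small. The low accuracy test (LACC) compares the gap with the decrease of the model, and gives linear outer convergence. The high accuracy test (HACC) compares it with the squared step length, and gives quadratic outer convergence. For (LACC), they bound the total number of inner iterations by $O(1/\epsilon)$. For (HACC), they obtain this bound only along a sequence of accuracies, and note that the cost might be of order $1/\epsilon^2$ in between. These sublinear bounds later motivated a variant with adaptive step sizes \cite{ZAMX}.

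We ask what the two tests really cost. Is the work spent on computing a good step, or on certifying a step that is already good?

{\bf Our Contributions.} We answer this question under the sharpness assumption of \cite{ZMX} and with its step sizes. Table \ref{tab} summarizes the results. Below, $\Delta$ is the distance from the current iterate to $\{\pm x_\star\}$.
\begin{itemize}
\item[(a)] With (LACC), starting each call of FISTA from the previous multiplier gives total cost $O(\log(1/\epsilon))$. No adaptive step size, restart or knowledge of the sharpness constant is needed. Any other start costs $O(\epsilon^{-1/2})$, and the zero start attains this order as soon as there is one outlier of moderate size.
\item[(b)] With (HACC), a call costs $O(1/\Delta)$, where the known bound is $O(1/\Delta^2)$. This gives the $O(1/\epsilon)$ bound for every $\epsilon$ that was left open in \cite{ZMX}.
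\item[(c)] The exponent in (b) is sharp for every admissible tolerance, along entire runs, with or without a warm start. On the other hand, FISTA finds a point with error $O(\Delta^2)$ within $O(\log(1/\Delta))$ iterations.
\item[(d)] If the exponent $2$ in (HACC) is lowered by any amount, or its constant is made large, the total cost drops to $O(\log(1/\epsilon))$. The number of outer iterations remains $O(\log\log(1/\epsilon))$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of the total number of FISTA iterations needed to reach distance $\epsilon$.}\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
Test and dual start & From \cite{ZMX} & Here & Exponent is sharp for\\ \hline
(LACC), warm & $\epsilon^{-1}$ & $\log(1/\epsilon)$ & \\ \hline
(LACC), any & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & cold start\\ \hline
(HACC), any, $\epsilon$ attained by an iterate & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & cold and warm start\\ \hline
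(HACC), any, all $\epsilon$ & $\epsilon^{-2}$ & $\epsilon^{-1}$ & cold and warm start\\ \hline
Relaxed test (MACC), warm & -- & $\log(1/\epsilon)$ & \\ \hline
\end{tabular}
\end{table}

{\bf Organization.} Section \ref{sec:main} recalls the algorithm, states the overall complexity bounds and discusses earlier work. Section \ref{sec:inner} describes the behavior of FISTA on one subproblem. Section \ref{sec:lower} gives the lower bounds for (HACC). All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\section{IPL+FISTA and Its Overall Complexity}\label{sec:main}
We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $L=\frac2m\|A\|^2$, $t=1/L$ and $\Omega=[-1,1]^m$. At a point $x$, put $B=\frac2m\diag(Ax)A$ and $d=\frac1m(b-|Ax|^2)$. The subproblem and its dual are
\[
\min_{z\in\R^n}H(z):=\frac1{2t}\|z\|^2+\|Bz-d\|_1,\qquad
\max_{\lambda\in\Omega}D(\lambda):=-\frac t2\|B^\top\lambda\|^2-\lambda^\top d.
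\]
A multiplier $\lambda$ determines the step $z(\lambda)=-tB^\top\lambda$ and the gap $G(\lambda)=H(z(\lambda))-D(\lambda)$. The two tests, called (LACC-FISTA) and (HACC-FISTA) in \cite{ZMX}, are
\begin{align*}
\text{(LACC)}\qquad &G(\lambda)\le\rho_l\big(H(0)-H(z(\lambda))\big),&&\rho_l>0,\\
\text{(HACC)}\qquad &G(\lambda)\le\frac{\rho_h}{2t}\|z(\lambda)\|^2,&&0<\rho_h<1/4.
\end{align*}

\begin{algorithm}[ht]
\caption{Call $k$ of FISTA in IPL+FISTA}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x=x^k$ and $\lambda^0\in\Omega$. Set $\mu^0=\lambda^0$, $\gamma_0=1$, $\sigma=(t\|B\|^2)^{-1}$.
\FOR{$j=0,1,\ldots$}
\STATE $\nu^j=(1-\gamma_j)\lambda^j+\gamma_j\mu^j$
\STATE $\mu^{j+1}=P_\Omega\big(\mu^j+\sigma\gamma_j^{-1}\nabla D(\nu^j)\big)$, where $P_\Omega$ is the projection onto $\Omega$
\STATE $\lambda^{j+1}=(1-\gamma_j)\lambda^j+\gamma_j\mu^{j+1}$ and $\gamma_{j+1}=2/\big(1+\sqrt{1+4/\gamma_j^2}\big)$
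\STATE Stop if $\lambda^{j+1}$ passes the chosen test.
\ENDFOR
\STATE {\bf Output:} $J_k=j+1$, $\bar\lambda_k=\lambda^{j+1}$, $x^{k+1}=x^k+z(\bar\lambda_k)$.
\end{algorithmic}
\end{algorithm}

The input $\lambda^0$ is left free in \cite{ZMX}. A \emph{cold start} takes $\lambda^0=0$ in every call. A \emph{warm start} takes $\lambda^0=0$ in call $0$ and $\lambda^0=\bar\lambda_{k-1}$ in call $k\ge1$.

\begin{remark}
Algorithm 2 of \cite{ZMX} prints the projection step with center $\nu^j$ in place of $\mu^j$. We read this as a misprint. The center $\mu^j$ gives the standard accelerated method \cite{AT,Tseng}, whose $O(j^{-2})$ rate is the one used in \cite[Lemma 9]{ZMX}.
\end{remark}

Let $\Delta(x)=\min\{\|x-x_\star\|,\|x+x_\star\|\}$, $F_\star=F(x_\star)$, $\Delta_k=\Delta(x^k)$ and $\delta_k=F(x^k)-F_\star$. The following two assumptions of \cite{ZMX} are in force throughout.

\begin{assumption}[Sharpness]\label{as:sharp}
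For some $\lambda_s>0$ and all $x$, $F(x)-F_\star\ge\lambda_s\Delta(x)$.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
If (LACC) is imposed, then $\delta_0\le\lambda_s^2/(2L)$. If (HACC) is imposed, then $\Delta_0\le\frac{\lambda_s(1-4\rho_h)}{2L(1-3\rho_h)}$.
\end{assumption}

By \cite[Lemmas 5 and 11]{ZMX} and induction, the outer iterates satisfy
\begin{equation}\label{outer}
\delta_{k+1}\le\frac{1+4\rho_l}{2+4\rho_l}\delta_k\ \text{ under (LACC)},\qquad
\Delta_{k+1}\le\frac{L(1-3\rho_h)}{\lambda_s(1-4\rho_h)}\Delta_k^2\le\frac{\Delta_k}2\ \text{ under (HACC)}.
\end{equation}
In both cases $\Delta_k\le\lambda_s/(2L)$. A run ends if some $\Delta_k$ is zero. The overall complexity is
\[
J(\epsilon)=\sum_{k<k_\epsilon}J_k,\qquad k_\epsilon=\min\{k:\Delta_k\le\epsilon\}.
\]
We will use the quantities
\[
r=\frac1m(|Ax_\star|^2-b),\qquad B_\star=\frac2m\diag(Ax_\star)A,\qquad \kappa=\frac{\sqrt m\,\|B_\star\|}{\lambda_s}\ge1.
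\]
The outliers are the indices with $r_i\ne0$. The letter $C$ denotes positive numerical constants. The letters $K$ and $c$ denote positive constants that may depend on the instance $(A,b,x_\star,\lambda_s)$ and on the parameters of the algorithm, but not on $x^0$, $\lambda^0$, $k$, $j$ or $\epsilon$. All three may change from line to line.

\subsection{The Low Accuracy Test}
\begin{theorem}\label{thm:low}
For IPL+FISTA with (LACC), the following statements hold.
\begin{itemize}
\item[(a)] (Any start) $J_k\le K\Delta_k^{-1/2}$ for all $k$, and $J(\epsilon)\le K\epsilon^{-1/2}$ for all $\epsilon>0$.
\item[(b)] (Cold start) Suppose that $0<|r_i|<t\|B_\star\|^2$ for some $i$. Then $J_k\ge c\Delta_k^{-1/2}$ for all $k$. Hence $J(\epsilon)\ge c\epsilon^{-1/2}$ at each positive accuracy $\epsilon=\frac12\min_{l\le k}\Delta_l$.
\item[(c)] (Warm start) With a constant $C_{\rho_l}$ that depends only on $\rho_l$, every run satisfies
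\[
\limsup_{\epsilon\to0}\frac{J(\epsilon)}{\log(1/\epsilon)}\le C_{\rho_l}\,\kappa^2\log(2\kappa).
\]
\end{itemize}
\end{theorem}

The condition in (b) is mild. For standard Gaussian $a_i$ and large $m$, it asks for one measurement whose error is nonzero and less than about $6\|x_\star\|^2$.

\subsection{The High Accuracy Test and a Relaxation}
\begin{theorem}\label{thm:high}
For IPL+FISTA with (HACC) and any dual starts, $J_k\le K/\Delta_k$ for all $k$. Consequently $J(\epsilon)\le K/\epsilon$ for all $\epsilon>0$, and $J(\epsilon)\le K\epsilon^{-1/2}$ for all positive $\epsilon\in\{\Delta_1,\Delta_2,\ldots\}$.
\end{theorem}

Section \ref{sec:lower} shows that these exponents cannot be lowered. The polynomial cost does disappear under the following medium accuracy test:
\[
\text{(MACC)}\qquad\text{(LACC) holds and }\ G(\lambda)\le\frac\rho{2t}\|z(\lambda)\|^{1+\vartheta}.
\]

\begin{theorem}\label{thm:medium}
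Run IPL+FISTA with (MACC) and a warm start. Suppose that either $\vartheta\in(0,1)$ and $\rho>0$, or $\vartheta=1$ and $\rho\ge\bar\rho$, where $\bar\rho$ depends only on the instance (and on $N$ in part (b)). Then $\Delta_{k+1}\le K\Delta_k^{1+\vartheta}$ and $k_\epsilon=O(\log\log(1/\epsilon))$. Moreover:
\begin{itemize}
\item[(a)] $\limsup_{\epsilon\to0}J(\epsilon)/\log(1/\epsilon)\le C\kappa^2$.
\item[(b)] If FISTA is restarted from its current $\lambda^j$ every $N\ge64\kappa$ iterations, the same conclusions hold with $CN$ in place of $C\kappa^2$.
\end{itemize}
\end{theorem}

\subsection{Related Work}
Quadratic convergence of exact proximal linear steps at sharp minima goes back to Burke and Ferris \cite{BF}; see \cite{DR} for RPR. Drusvyatskiy and Paquette \cite{DP} count inner iterations without assuming sharpness. For IPL+FISTA we know of no improvement on \cite{ZMX} and of no lower bound.

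The closest later work is that of Zheng, Aybat, Ma and Xue \cite{ZAMX}. They choose the proximal step size from a quantile of the residuals. Under a sub-Gaussian model with a small-ball condition, and with ideal tuning, they obtain total cost $O(C_S\kappa_0\log(1/\epsilon))$. Here $\kappa_0=L\|x_\star\|/(2\lambda_s)$ and $C_S=\sqrt m\max_i\|a_i\|/\|A\|$, so that $\kappa\le2C_S\kappa_0$. Theorems \ref{thm:low}(c) and \ref{thm:medium}(a) show that a linear rate needs neither the adaptive step size nor the statistical model. Their constants are quadratic in $\kappa$, up to a logarithm. With $N=\lceil64\kappa\rceil$, Theorem \ref{thm:medium}(b) is asymptotically at least as good as the bound of \cite{ZAMX}, under sharpness alone and with superlinear outer convergence. The subgradient methods of \cite{DDMP} also converge linearly, but they use $F_\star$ or $\lambda_s$. The exponent in (MACC) imitates the forcing terms of inexact Newton methods \cite{DES}, and restarting under an error bound is standard \cite{NNG}.

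Li and Wang \cite{LW} obtain logarithmic inner costs for a convex double-loop method from quadratic growth of the dual. In our problem the growth constant can tend to zero with $\Delta$, so a different argument is needed. Linear convergence of accelerated methods without restart is known under strong convexity \cite{LSY,BCL}, and locally under nondegeneracy \cite{LFP}. Our dual has rank $n$ in dimension $m$, and we need estimates that are uniform as $\Delta\to0$. Like \cite{SDJS,LSY,BCL}, we exploit the extra damping of the discrete iteration. Rates of order $j^{-3/2}$, as in Lemma \ref{lem:energy}, appear in \cite{KF,SDJS} for other variants of the method.

\section{FISTA on a Single Subproblem}\label{sec:inner}
Fix $x$ and choose the sign of $x_\star$ so that $u=x_\star-x$ has norm $\Delta=\Delta(x)$. Define
\[
v(\lambda)=z(\lambda)-u,\qquad q=\frac1m|Au|^2,\qquad \psi(\lambda)=\|r\|_1-r^\top\lambda,\qquad\cF=\{\lambda\in\Omega:\psi(\lambda)=0\}.
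\]
Thus $v(\lambda)$ is the error of the proposed point $x+z(\lambda)$, and $\cF$ is the face of $\Omega$ on which $\lambda_i=\sign r_i$ for all outliers. Expanding $|A(x+u)|^2$ gives $Bu-d=r-q$. Therefore
\begin{equation}\label{w}
w(\lambda):=\nabla D(\lambda)=r-q+Bv(\lambda),\qquad G(\lambda)=\|w(\lambda)\|_1-\lambda^\top w(\lambda),\qquad\|q\|_1\le\frac L2\Delta^2.
\end{equation}
Up to an additive constant, $-D(\lambda)$ equals $\frac1{2t}\|v(\lambda)\|^2+\psi(\lambda)+q^\top\lambda$. FISTA treats these three terms at different speeds.

\begin{theorem}\label{thm:inner}
There are $\bar\Delta,\bar\omega,K>0$, depending only on the instance, with the following property. Let $0<\Delta\le\bar\Delta$ and $\lambda^0\in\Omega$, and run Algorithm \ref{alg} without a stopping test.
\begin{itemize}
\item[(a)] For all $j\ge1$,
\[
\|v(\lambda^j)\|\le K\big(\Delta^2+\exp(-j/(C\kappa^2))\big),\qquad G(\lambda^j)\le K(\Delta^2+j^{-2}).
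\]
\item[(b)] For every integer $T\ge1/\Delta$, $\ \min_{T<j\le2T}G(\lambda^j)\le K(\Delta/T+\Delta^2T^{-1/4})$.
\item[(c)] If $\psi(\lambda^0)+\|B^\top\lambda^0\|\le\bar\omega$, then for all $j\ge1$ we have $\lambda^j\in\cF$ and
\begin{align*}
\|v(\lambda^j)\|&\le K\Delta^2+C\kappa\exp(-j/(C\kappa^2))\big(\|v(\lambda^0)\|+K\psi(\lambda^0)\big),\\
G(\lambda^j)&\le L\Delta^2+4\kappa\lambda_s\|v(\lambda^j)\|.
\end{align*}
\end{itemize}
\end{theorem}

The error $v$ falls geometrically to $O(\Delta^2)$, which is the accuracy guaranteed for an exact step. The term $\psi$ decays only like $j^{-2}$, because $\lambda^j$ averages the earlier iterates, and a warm start removes it. The term $q^\top\lambda$ is too small to matter for (LACC), but it has the same order as the tolerance of (HACC). Reducing it can require the multiplier to travel a distance of order one along a slope of order $\Delta^2$. This takes about $1/\Delta$ accelerated steps, as we show next.

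\section{Lower Bounds for the High Accuracy Test}\label{sec:lower}
Consider the noiseless instance with $x_\star=(1,1)$, $a_1=(1,0)$, $a_2=(0,1)$ and $a_3=(1,-1)$:
\begin{equation}\label{instance}
F(x)=\tfrac13\big(|x_1^2-1|+|x_2^2-1|+(x_1-x_2)^2\big).
\end{equation}
It is sharp, because $F$ vanishes only at $\pm x_\star$, satisfies $3F(x)\ge\Delta(x)$ near these points, and grows quadratically at infinity.

\begin{theorem}\label{thm:lower}
Fix $\rho_h\in(0,1/4)$ and $\eta\in(0,1/10)$. There are $\bar\alpha,c>0$ such that the following holds for IPL+FISTA with (HACC) on \eqref{instance}, from every point of the open set
\[
\{(1+\alpha,\,1+\alpha s):\ 0<\alpha<\bar\alpha,\ 2\alpha^\eta<s<1/10\}.
\]
\begin{itemize}
\item[(a)] (Warm start) For all $k$, $\Delta_{k+1}\ge c\Delta_k^2$ and $J_k\ge c\Delta_k^{-(1-\eta)}$. Hence $J(\epsilon)\ge c\epsilon^{-(1-\eta)/2}$ for all $\epsilon<\Delta_0$, and $J(\epsilon)\ge c\epsilon^{-(1-\eta)}$ for $\epsilon=\Delta_k/2$, $k\ge0$.
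\item[(b)] (Cold start) The same bounds hold with $\eta$ replaced by $0$ in the exponents.
\end{itemize}
\end{theorem}

Slow calls also occur for random measurements.

\begin{theorem}\label{thm:gauss}
Let $r=0$, and let $\hat u$ be a unit vector with
\[
\varrho:=\frac2L\min_{v\in\R^n}\Big\|B_\star v-\frac1m|A\hat u|^2\Big\|_1>\rho_h.
\]
Then, for all small $\Delta>0$, a call with (HACC) and $\lambda^0=0$ at $x=x_\star-\Delta\hat u$ takes at least $c/\Delta$ iterations, where $c$ may also depend on $\hat u$. If the $a_i$ are independent $\mathcal N(0,I_n)$ vectors and $\hat u\perp x_\star$ is fixed, then $\varrho>0.8$ with probability tending to one as $m/n\to\infty$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary Estimates}
We use the notation of Section \ref{sec:inner}, and put $\delta=F(x)-F_\star$ and $\ell=\|B\|$. We always have $0<\Delta\le\lambda_s/(2L)$. Hence $2L\Delta^2\le\lambda_s\Delta\le\delta\le K\Delta$.

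\begin{lemma}\label{lem:basic}
For all $v\in\R^n$ and $\lambda\in\Omega$,
\begin{align}
\|r+Bv\|_1&\ge F_\star+\tfrac12\lambda_s\|v\|,\label{lin}\\
\psi(\lambda)\le H(z(\lambda))-F_\star+\psi(\lambda)&\le G(\lambda)+L\Delta^2,\label{below}\\
\lambda_s\|v(\lambda)\|&\le2\big(H(z(\lambda))-F_\star\big)+L\Delta^2,\label{vH}\\
G(\lambda)&\le\psi(\lambda)+L\Delta^2+2\sqrt m\,\ell\|v(\lambda)\|.\label{above}
\end{align}
Moreover, (LACC) holds if $G(\lambda)\le\frac{\rho_l}{2+2\rho_l}\delta$. If $G(\lambda)\le\delta/4$, then $\|z(\lambda)\|\ge c_0\Delta$, where $c_0>0$ depends only on the instance.
\end{lemma}
\begin{proof}
Sharpness gives $\|r+sB_\star v\|_1\ge F_\star+s\lambda_s\|v\|-O(s^2)$ as $s\downarrow0$. By convexity, $\|r+B_\star v\|_1\ge F_\star+\lambda_s\|v\|$. In particular $\kappa\ge1$. Since $\|(B-B_\star)v\|_1\le\frac2m\|Au\|\|Av\|\le L\Delta\|v\|$, we get \eqref{lin}. It follows that $c\le\ell\le K$.

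We have $H(z)\ge F(x+z)\ge F_\star$, because $\frac1m\|Az\|^2\le\frac1{2t}\|z\|^2$. Also $D(\lambda)=\min_z\{\frac1{2t}\|z\|^2+\lambda^\top(Bz-d)\}$, and the choice $z=u$ gives $D(\lambda)\le F_\star-\psi(\lambda)+L\Delta^2$. This proves \eqref{below}. Inequality \eqref{vH} follows from \eqref{lin} and $H(z(\lambda))\ge\|r+Bv(\lambda)\|_1-\|q\|_1$. Inequality \eqref{above} follows from \eqref{w}.

Finally, \eqref{below} gives
\[
\delta/2-G(\lambda)\le H(0)-H(z(\lambda))\le\|Bz(\lambda)\|_1\le\sqrt m\,\ell\|z(\lambda)\|,
\]
which implies the last two claims.
\end{proof}

The parameters of FISTA satisfy $\frac1{j+1}\le\gamma_j\le\frac2{j+2}$ and, for $j\ge1$, $1-\gamma_j=\gamma_j^2/\gamma_{j-1}^2$. For $j\ge1$ we also have $\nu^j=\lambda^j+\beta_j(\lambda^j-\lambda^{j-1})$, where $\beta_j=\gamma_j(\gamma_{j-1}^{-1}-1)\in[0,1]$. Here $\beta_1=0$ and $1-\beta_j\le2\gamma_j\le4/(j+2)$. We use the standard estimate \cite[Proposition 1 and Corollary 1]{Tseng}
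\begin{equation}\label{tseng}
\sigma\big(D(\lambda)-D(\lambda^{j+1})\big)\le\tfrac12\gamma_j^2\|\lambda-\lambda^0\|^2\qquad\text{for all }\lambda\in\Omega.
\end{equation}
Let $M=B^\top/\ell$ and $Q=M^\top M\preceq I$, so that $\sigma w$ is affine with linear part $-Q$. Define
\[
p^j=\lambda^{j+1}-\nu^j=\gamma_j(\mu^{j+1}-\mu^j),\qquad g^{j+1}=M(\lambda^{j+1}-\lambda^j),\qquad E_j=e_j^2=\|p^j\|^2+\|g^{j+1}\|^2,
\]
with $e_j\ge0$. Then $g^1=Mp^0$ and $g^{j+1}=\beta_jg^j+Mp^j$. If $N_\Omega$ denotes the normal cone, the projection step gives
\begin{equation}\label{normal}
\pi^j:=\sigma w(\nu^j)-p^j\in N_\Omega(\mu^{j+1}),\qquad\sigma w(\lambda^{j+1})=\pi^j+(I-Q)p^j.
\end{equation}
Fix a dual maximizer $\lambda^\dagger$, and put $\xi^j=\lambda^j-\lambda^\dagger$, $\zeta^j=\mu^j-\lambda^\dagger$ and $R=2\sqrt m$. Since $G(\lambda^\dagger)=0$, \eqref{below} and \eqref{vH} give
\begin{equation}\label{dagger}
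\|v(\lambda^\dagger)\|\le K\Delta^2,\qquad\|B^\top\lambda^\dagger\|\le K\Delta.
\end{equation}

Our main tool is part (a) of the next lemma. The energy $E_j$ does not involve $\lambda^\dagger$, so it can be small while the multiplier is still far from optimal.

\begin{lemma}\label{lem:energy}
For all $j\ge0$:
\begin{itemize}
\item[(a)] $E_{j+1}\le E_j-\|Mp^j\|^2$.
\item[(b)] $\|M\xi^j\|\le2R/(j+1)$, $\ e_j\le CR(j+1)^{-3/2}$ and $\|M\zeta^j\|\le CR(j+1)^{-1/2}$.
\item[(c)] $\sigma G(\lambda^{j+1})\le R\|p^j\|+\gamma_j^2R^2+\|M\xi^{j+1}\|\,\|M\zeta^{j+1}\|\le CR^2(j+1)^{-3/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the seminorm defined by $[a]^2=\ip{(I-Q)a}{a}=\|a\|^2-\|Ma\|^2$.

(a). Let $j\ge1$. Monotonicity of $N_\Omega$ gives $\ip{\pi^j-\pi^{j-1}}{p^j}\ge0$. Substitute
\[
\pi^j-\pi^{j-1}=-Q(\nu^j-\nu^{j-1})-p^j+p^{j-1},\qquad\nu^j-\nu^{j-1}=\beta_j(\lambda^j-\lambda^{j-1})+p^{j-1}.
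\]
We obtain
\[
2\|p^j\|^2+2\beta_j\ip{g^j}{Mp^j}\le2\ip{(I-Q)p^{j-1}}{p^j}\le[p^{j-1}]^2+[p^j]^2.
\]
Adding $\beta_j^2\|g^j\|^2-[p^j]^2$ to both sides gives $E_j\le[p^{j-1}]^2+\beta_j^2\|g^j\|^2\le E_{j-1}-\|Mp^{j-1}\|^2$.

(b). Monotonicity also gives $\ip{\pi^j-\sigma w(\lambda^\dagger)}{\zeta^{j+1}}\ge0$. By \eqref{normal}, this reads
\[
\gamma_j\ip{(I-Q)(\zeta^{j+1}-\zeta^j)}{\zeta^{j+1}}+\ip{M\xi^{j+1}}{M\zeta^{j+1}}\le0.
\]
Multiply by $2/\gamma_j$ and write both inner products in terms of squares, using $\xi^{j+1}-\gamma_j\zeta^{j+1}=(1-\gamma_j)\xi^j$. Put $U_0=\|\zeta^0\|^2$ and $U_j=\|\zeta^j\|^2+\gamma_{j-1}^{-2}\|M\xi^j\|^2$ for $j\ge1$. Since $\gamma_0=1$ and $(1-\gamma_j)^2\gamma_j^{-2}\le\gamma_{j-1}^{-2}$, the result is
\begin{equation}\label{U}
U_{j+1}+\|M\zeta^j\|^2+[\zeta^{j+1}-\zeta^j]^2\le U_j.
\end{equation}
This proves the bound on $M\xi^j$. It also gives $\sum_j(\|M\zeta^j\|^2+[\zeta^{j+1}-\zeta^j]^2)\le R^2$. As $g^{j+1}=\gamma_jM(\zeta^{j+1}-\xi^j)$, we conclude that
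\[
\sum_j\gamma_j^{-2}E_j=\sum_j\big(\|\zeta^{j+1}-\zeta^j\|^2+\|M\zeta^{j+1}-M\xi^j\|^2\big)\le CR^2.
\]
By (a), $E_j\sum_{i\le j}\gamma_i^{-2}\le CR^2$, which is the bound on $e_j$. The last bound follows from $M\zeta^{j+1}=M\xi^j+g^{j+1}/\gamma_j$.

(c). By \eqref{w}, $G(\lambda)=\max_{\mu\in\Omega}\ip{w(\lambda)}{\mu-\lambda}$. For $\mu\in\Omega$, \eqref{normal} gives $\sigma\ip{w(\lambda^{j+1})}{\mu-\mu^{j+1}}\le R\|p^j\|$. For the remaining part we drop the index $j+1$ and use $\ip{w(\lambda^\dagger)}{\zeta}\le0$ and $\ip{w(\lambda^\dagger)}{\xi}\le0$:
\[
\sigma\ip{w(\lambda)}{\zeta-\xi}\le-\sigma\ip{w(\lambda^\dagger)}{\xi}+\|M\xi\|^2-\ip{M\xi}{M\zeta}
\le2\sigma\big(D(\lambda^\dagger)-D(\lambda)\big)+\|M\xi\|\|M\zeta\|.
\]
Now apply \eqref{tseng} and (b).
\end{proof}

By Lemma \ref{lem:basic}, each of the three tests is passed once $G\le c\Delta^2$. So Lemma \ref{lem:energy}(c) shows that every call terminates. It also shows that a call takes at most $K$ iterations if $\Delta$ exceeds a given positive constant. When bounding $J_k$, we may therefore assume that $\Delta_k$ is small.

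\subsection{Proof of Theorem \ref{thm:inner}}
Take $\bar\Delta\le\lambda_s/(4L)$ so small that $\ell\le2\|B_\star\|$. We will decrease it finitely many times. Put
\[
y(\lambda)=-\frac{v(\lambda)}{t\ell}=M\lambda+\frac u{t\ell},\qquad\tau=\sigma\|q\|\le K\Delta^2,
\]
so that $\sigma w(\lambda)=\sigma r-\sigma q-M^\top y(\lambda)$. Call an index $j\ge0$ \emph{regular} if $\mu^{j+1}\in\cF$ and $\|B^\top\mu^{j+1}\|\le\lambda_s/4$.

\begin{lemma}\label{lem:regular}
There are $j_0,\bar\Delta,\bar\omega$, depending only on the instance, such that for $\Delta\le\bar\Delta$ every $j\ge j_0$ is regular. If in addition $\psi(\lambda^0)+\|B^\top\lambda^0\|\le\bar\omega$, then every $j\ge0$ is regular.
\end{lemma}
\begin{proof}
Let $r_{\min}$ be the least nonzero $|r_i|$, with $r_{\min}=\infty$ if $r=0$. An index $j$ is regular if
\begin{equation}\label{regtest}
\tau+\|y(\nu^j)\|+\|p^j\|<\sigma r_{\min}\quad\text{and}\quad\|B^\top\mu^{j+1}\|\le\lambda_s/4.
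\end{equation}
Indeed, the first inequality implies that $\pi^j_i$ has the sign of $r_i$ whenever $r_i\ne0$, and then $\mu_i^{j+1}=\sign r_i$ by \eqref{normal}. By \eqref{dagger} and Lemma \ref{lem:energy}(b), both left-hand sides in \eqref{regtest} are at most $K(\Delta+(j+1)^{-1/2})$. This proves the first claim.

Since $\|P_\Omega(\lambda^0+\sigma r)-\lambda^0\|\le\psi(\lambda^0)/r_{\min}$ and $P_\Omega$ is nonexpansive,
\begin{equation}\label{e0}
e_0\le\sqrt2\|p^0\|\le\sqrt2\big(\psi(\lambda^0)/r_{\min}+\|y(\lambda^0)\|+\tau\big).
\end{equation}
Under the additional hypothesis, both $\|y(\lambda^0)\|$ and $e_0$ are at most $K(\bar\omega+\bar\Delta)$. By Lemma \ref{lem:energy}(a), $\|\mu^{j+1}-\mu^j\|\le(j+1)e_0$. So for $j<j_0$, the points $\mu^{j+1}$ and $\nu^j$ are within $j_0^2e_0$ of $\lambda^0$. Hence \eqref{regtest} also holds for these $j$ when $\bar\omega$ and $\bar\Delta$ are small.
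\end{proof}

\begin{lemma}\label{lem:eb}
If $j$ is regular, then
\begin{equation}\label{eb}
\|y(\nu^j)\|\le16\kappa(\tau+\|p^j\|),\qquad\|y(\lambda^{j+1})\|\le17\kappa(\tau+e_j).
\end{equation}
If $j-1$ is also regular, then
\begin{equation}\label{pp}
\|p^j\|^2\le-\sigma\ip q{p^j}+\|y(\nu^j)\|\,\|Mp^j\|,\qquad\|p^j\|\le2\tau+48\kappa\|Mp^j\|.
\end{equation}
\end{lemma}
\begin{proof}
Put $v=v(\nu^j)$ and $h=q+p^j/\sigma$. By \eqref{normal}, $r+Bv-h\in N_\Omega(\mu^{j+1})$. With \eqref{lin}, this gives
\[
F_\star+\tfrac12\lambda_s\|v\|-\|h\|_1\le\|r+Bv-h\|_1=\ip{\mu^{j+1}}{r+Bv-h}\le F_\star+\tfrac14\lambda_s\|v\|+\|h\|_1.
\]
So $\|v\|\le8\sqrt m\|h\|/\lambda_s$. Dividing by $t\ell$ gives the first bound in \eqref{eb}. The second follows from $y(\lambda^{j+1})=y(\nu^j)+Mp^j$.

If $\mu^j,\mu^{j+1}\in\cF$, then $\ip r{p^j}=0$. The first bound in \eqref{pp} now follows from $\ip{\pi^j}{p^j}\ge0$. When $\|p^j\|>2\tau$, it combines with \eqref{eb} to give $\frac12\|p^j\|^2\le24\kappa\|p^j\|\|Mp^j\|$. This proves the second bound.
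\end{proof}

\begin{lemma}\label{lem:linear}
If every $j\ge j_*$ is regular, then $e_j\le C\tau+Ce_0\exp\big(-(j-j_*)/(C\kappa^2)\big)$ for all $j\ge j_*$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:eb} bounds $p^j$ by the decrease of the energy. To bound $g^{j+1}$, we show that a large velocity would persist long enough to violate \eqref{eb}.

Let $S=\lceil136\kappa\rceil$ and $j\ge j_*+8S$. For $1\le i\le S$, the recursion for $g$ gives $g^{j+1+i}=\theta_ig^{j+1}+h^i$, where
\[
\theta_i=\beta_{j+1}\cdots\beta_{j+i}\ge\frac12,\qquad\|h^i\|\le\sum_{l=j+1}^{j+S}\|Mp^l\|\le\sqrt{S(E_{j+1}-E_{j+S+1})}.
\]
The sum of the vectors $g^{j+1+i}$ is $y(\lambda^{j+S+1})-y(\lambda^{j+1})$. By \eqref{eb}, its norm is at most $34\kappa(\tau+e_j)$. Therefore
\[
\|g^{j+1}\|\le\tfrac12(\tau+e_j)+2\sqrt{S(E_{j+1}-E_{j+S+1})}.
\]
Using $e_j\le\|p^j\|+\|g^{j+1}\|$, \eqref{pp} and Lemma \ref{lem:energy}(a), we obtain
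\[
e_j\le5\tau+96\kappa\sqrt{E_j-E_{j+1}}+4\sqrt{S(E_{j+1}-E_{j+S+1})}.
\]
Square this and sum over $i\le j<i+W$, where $i\ge j_*+8S$. Since $E_j$ is nonincreasing, we get $WE_{i+W}\le75W\tau^2+C\kappa^2E_i$. With $W=\lceil2C\kappa^2\rceil$, this gives $E_{i+W}\le75\tau^2+E_i/2$. The lemma follows by iterating, because $8S\le C\kappa^2$ and $E_j\le E_0$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
(a). For $j\le j_0$, both bounds hold after enlarging $K$. For $j>j_0$, the bound on $v$ follows from \eqref{eb} and Lemma \ref{lem:linear} with $j_*=j_0$. For $j\ge j_0$ we have $\psi(\lambda^{j+1})=(1-\gamma_j)\psi(\lambda^j)$, so $\psi(\lambda^j)\le Kj^{-2}$. The bound on $G$ now follows from \eqref{above}.

(b). We may assume that $1/\bar\Delta>j_0$. Lemma \ref{lem:linear} gives $e_T\le K\Delta^2$. Let $T\le j<2T$. By \eqref{eb} and \eqref{dagger}, $\|y(\nu^j)\|$ and $\|M\xi^{j+1}\|=\|y(\lambda^{j+1})-y(\lambda^\dagger)\|$ are at most $K\Delta^2$. By Lemma \ref{lem:energy}(a), the sum of $\|Mp^j\|$ over these $j$ is at most $\sqrt T\,e_T$.

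Divide the first inequality in \eqref{pp} by $\gamma_j$ and sum. The terms $\ip q{\mu^{j+1}-\mu^j}$ telescope, so
\[
\frac T2\sum_{j=T}^{2T-1}\|p^j\|^2\le R\tau+KT^{3/2}\Delta^4.
\]
Hence $\|p^j\|\le K(\Delta/T+\Delta^2T^{-1/4})$ for one of these $j$. At this $j$, the other two terms in Lemma \ref{lem:energy}(c) are at most $K/T^2\le K\Delta/T$ and $K\Delta^2T^{-1/2}$. This proves (b).

(c). All indices are regular. Since $\gamma_0=1$, each $\lambda^j$ with $j\ge1$ is a convex combination of $\mu^1,\ldots,\mu^j$, so it lies in $\cF$. The bound on $v$ follows from \eqref{eb}, \eqref{e0} and Lemma \ref{lem:linear} with $j_*=0$. The bound on $G$ follows from \eqref{above}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
A subscript $k$ marks the objects of call $k$, and $z_k=x^{k+1}-x^k$. If (LACC) holds, then $H_k(z_k)\le H_k(0)$ and $G_k(\bar\lambda_k)\le\rho_l\delta_k$. By \eqref{below} and \eqref{vH},
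\begin{equation}\label{accepted}
\psi(\bar\lambda_k)\le(1+\rho_l)\delta_k,\qquad\|z_k\|\le4\delta_k/\lambda_s.
\end{equation}

(a). By Lemma \ref{lem:basic}, the test is passed once $G\le c\Delta_k$. Theorem \ref{thm:inner}(a) then gives $J_k\le K\Delta_k^{-1/2}\le K\delta_k^{-1/2}$. Since $\delta_k$ decreases geometrically and $\delta_{k_\epsilon-1}>\lambda_s\epsilon$, the sum over $k<k_\epsilon$ is at most $K\epsilon^{-1/2}$.

(b). Since $J_k\ge1$, we may again assume that $\Delta_k$ is small. As $\Delta\to0$, the first iterate $\lambda^1=P_\Omega(-\sigma d)$ tends to $P_\Omega\big(r/(t\|B_\star\|^2)\big)$. This point is not in $\cF$, so $\psi(\lambda^1)\ge c$. The function $\psi$ is affine and nonnegative on $\Omega$. Hence
\[
\psi(\lambda^j)\ge\psi(\lambda^1)\prod_{l=1}^{j-1}(1-\gamma_l)=\gamma_{j-1}^2\psi(\lambda^1)\ge c/j^2.
\]
Comparison with \eqref{accepted} gives $J_k\ge c\Delta_k^{-1/2}$. For the stated $\epsilon$, the call that attains $\min_{l\le k}\Delta_l$ is counted in $J(\epsilon)$, which proves the last claim.

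(c). We may assume that the run is infinite. For $\lambda\in\Omega$ we have $\|(B_k-B_{k-1})^\top\lambda\|\le L\|z_{k-1}\|$. Also $B_{k-1}^\top\bar\lambda_{k-1}=-Lz_{k-1}$. Thus \eqref{accepted} gives
\begin{equation}\label{warm}
\|B_k^\top\bar\lambda_{k-1}\|\le8L\delta_{k-1}/\lambda_s,\qquad\|v_k(\bar\lambda_{k-1})\|\le9\delta_{k-1}/\lambda_s.
\end{equation}
Since $\delta_k\to0$, Theorem \ref{thm:inner}(c) applies to every call from some index on. The outputs of these calls lie in $\cF$, so $\psi(\lambda^0)=0$ from the next call on. Hence, for all large $k$ and all $j\ge1$,
\begin{equation}\label{key}
G_k(\lambda^j)\le K_1\Delta_k^2+C\kappa^2\exp(-j/W)\,\delta_{k-1},\qquad W=C\kappa^2,
\end{equation}
where $K_1$ depends only on the instance. For large $k$, the first term is at most half of the threshold $\frac{\rho_l}{2+2\rho_l}\delta_k$ in Lemma \ref{lem:basic}. Therefore
\[
J_k\le W\log\big(C(1+\rho_l^{-1})\kappa^2\big)+W\log(\delta_{k-1}/\delta_k).
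\]
Summed over $k<k_\epsilon$, the last terms telescope to at most $W\log(1/\epsilon)+O(1)$. By \eqref{outer}, $k_\epsilon\le(2+4\rho_l)\log(1/\epsilon)+O(1)$. The finitely many early calls add a cost that does not depend on $\epsilon$. This proves (c).\qed

\subsection{Proof of Theorem \ref{thm:high}}
By Lemma \ref{lem:basic}, (HACC) holds once $G\le c\Delta_k^2$. Apply Theorem \ref{thm:inner}(b) with $T=\lceil K'/\Delta_k\rceil$, where $K'\ge1$. Some $j\le2T$ then satisfies
\[
G(\lambda^j)\le K\Delta_k^2\big(1/K'+(\bar\Delta/K')^{1/4}\big).
\]
For a large constant $K'$, this is at most $c\Delta_k^2$. So $J_k\le K/\Delta_k$. Since $\Delta_{k+1}\le\Delta_k/2$, we get $J(\epsilon)\le2K/\Delta_{k_\epsilon-1}\le2K/\epsilon$. If $\epsilon=\Delta_k$, then $k_\epsilon=k$, and $\Delta_{k-1}\ge c\sqrt\epsilon$ by \eqref{outer}.\qed

\subsection{Proof of Theorem \ref{thm:medium}}
The next lemma is needed only for the restarted method.

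\begin{lemma}\label{lem:restart}
If $\Delta\le\bar\Delta$, $\lambda^0\in\cF$ and $N\ge64\kappa$, then $\|y(\lambda^N)\|\le\frac12\|y(\lambda^0)\|+2N\tau$.
\end{lemma}
\begin{proof}
The face $\cF$ is the subdifferential of $\|\cdot\|_1$ at $r$. So \eqref{lin} implies that $B^\top\cF$ contains the centered ball of radius $\lambda_s/2$. Hence $y(\cF)$ contains the centered ball of radius $\lambda_s/(4\ell)$. Choose a point of $\cF$ whose image has this norm and is opposite to $y(\lambda^0)$. The segment from $\lambda^0$ to this point contains some $\hat\lambda$ with $y(\hat\lambda)=0$ and $\|\hat\lambda-\lambda^0\|\le16\kappa\|y(\lambda^0)\|$.

We have $w(\hat\lambda)+q=r\in N_\Omega(\hat\lambda)$. So the proof of \eqref{U}, with $\hat\lambda$ in place of $\lambda^\dagger$, gives $U_{j+1}\le U_j+2\gamma_j^{-1}\tau\sqrt{U_{j+1}}$. Thus $\sqrt{U_{j+1}}\le\sqrt{U_j}+2(j+1)\tau$, and
\[
\|y(\lambda^N)\|\le\gamma_{N-1}\sqrt{U_N}\le\frac2{N+1}\big(16\kappa\|y(\lambda^0)\|+N(N+1)\tau\big).\qedhere
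\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:medium}]
Since (MACC) includes (LACC), $\delta_k$ decreases geometrically, and \eqref{accepted} and \eqref{warm} hold. By \eqref{below},
\begin{equation}\label{super}
\delta_{k+1}\le G_k(\bar\lambda_k)+L\Delta_k^2\le K\delta_k^{1+\vartheta}.
\end{equation}
This proves the claims on the outer iterates. For the rest, we may assume that the run is infinite.

(a). Estimate \eqref{key} holds as before. Put $\bar\rho=4tK_1/c_0^2$ and $\Theta_k=\frac\rho{2t}(c_0\Delta_k)^{1+\vartheta}$. For large $k$, Lemma \ref{lem:basic} shows that $G\le\Theta_k$ implies (MACC). Also $K_1\Delta_k^2\le\Theta_k/2$ for large $k$, under either hypothesis on $(\vartheta,\rho)$. So \eqref{key} gives
\[
J_k\le W\log\big(K\delta_{k-1}/\delta_k^{1+\vartheta}\big).
\]
For $k=k_\epsilon-1$, this is at most $2W\log(1/\epsilon)+O(1)$. For smaller $k$, \eqref{super} bounds it by $W\log(K\delta_{k-1}/\delta_{k+1})$. These terms sum to at most $2W\log(1/\epsilon)+O(k_\epsilon)$. Hence the limit superior is at most $4W$.

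(b). We first check that every call terminates. Apply \eqref{tseng} with $\lambda=\lambda^0+s(\lambda^\dagger-\lambda^0)$. It shows that one period reduces the dual error $h$ to at most $\min_{s\in[0,1]}\{(1-s)h+Ks^2\}$. So the dual error tends to zero along the restart points, and by compactness so does $G$.

Now let $k$ be large. By \eqref{accepted}, \eqref{warm} and Theorem \ref{thm:inner}(c), the first period ends in $\cF$ with $\|v\|\le K\delta_{k-1}$. By induction, period $i$ ends in $\cF$ with
\[
\|v\|\le2^{1-i}K\delta_{k-1}+4Nt\ell\tau.
\]
Indeed, this bound and $\|B^\top\lambda\|\le L(\|v(\lambda)\|+\Delta_k)$ let us apply Theorem \ref{thm:inner}(c) to the next period. That period therefore stays in $\cF$, and Lemma \ref{lem:restart} gives the new bound. By \eqref{above}, estimate \eqref{key} holds at multiples of $N$, with $W=N/\log2$, with $K$ in place of the factor $C\kappa^2$, and with $K_1$ depending also on $N$. The proof of (a) now applies.
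\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
On \eqref{instance} we have $L=2$, $r=0$ and $\lambda_s\le2/3$, and (HACC) reads $G\le\rho_h\|z\|^2$. Let
\[
\phi(s)=\frac{(1-s)^2}{3(1+s^2)}.
\]
On $[0,1/10]$, $4/15\le\phi\le1/3$ and $\phi'\le-1/2$. We first analyze one call.

\begin{lemma}\label{lem:call}
Let $x=(1+\alpha,1+\alpha s)$, where $s\in[0,1/10]$ and $\alpha>0$ is small. Suppose that $|\lambda_1^0|,|\lambda_2^0|\le\alpha^{1/3}$ and that the margin $h_0=(1+\lambda_3^0)\phi(s)-\rho_h$ is at least $\alpha^{1/4}$. Then the call takes $J\ge c\sqrt{h_0}/\alpha$ iterations. Its outputs $\bar\lambda$ and $x^+=(1+\alpha_+,1+\alpha_+s_+)$ satisfy $|\bar\lambda_1|,|\bar\lambda_2|\le\alpha_+^{1/3}$ and, uniformly in $s$ and $\lambda^0$,
\[
\alpha_+=\tfrac12\alpha^2+O(\alpha^{7/3}),\qquad s_+=s^2+O(\alpha^{1/3}),\qquad(1+\bar\lambda_3)\phi(s)=\rho_h+O(\alpha^{1/3}).
\]
Here subscripts on multipliers denote coordinates.
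\end{lemma}
\begin{proof}
The rows of $\frac32B$ are $(x_1,0)$, $(0,x_2)$ and $\alpha(1-s)(1,-1)$. So $Q=\diag(1,1,0)+O(\alpha)$, and \eqref{w} becomes
\begin{equation}\label{w3}
3w_1=2x_1v_1-\alpha^2,\qquad3w_2=2x_2v_2-\alpha^2s^2,\qquad w_3=-\phi(s)\Delta^2+O(\alpha\|v\|).
\end{equation}
In particular, $\|v\|+\|w\|\le K(\alpha^2+|w_1|+|w_2|)$.

Since $\|B^\top\lambda^0\|=O(\alpha^{1/3})$, all indices are regular by Lemma \ref{lem:regular}. Thus $\|B^\top\mu^{j+1}\|\le1/6$, which forces $|\mu_1^{j+1}|,|\mu_2^{j+1}|<1$. Hence $\pi^j_1=\pi_2^j=0$, and \eqref{normal} gives
\begin{equation}\label{w12}
|w_1(\lambda^{j+1})|+|w_2(\lambda^{j+1})|\le K\alpha\|p^j\|.
\end{equation}
We apply this twice. By nonexpansiveness, $\|p^j\|\le\sigma\|w(\nu^j)\|$. So $e_0=O(\alpha^{1/3})$, and $\|p^j\|=O(\alpha^{1/3})$ for all $j$ by Lemma \ref{lem:energy}(a). By \eqref{w12}, $v$ and $w$ are $O(\alpha^{4/3})$ at $\lambda^j$ for $j\ge1$. The same holds at $\nu^j$ for $j\ge1$, because $v,w$ are affine and $\beta_1=0$. Therefore $\|p^j\|=O(\alpha^{4/3})$ for $j\ge1$, and \eqref{w12} gives
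\begin{equation}\label{wfine}
|w_1(\lambda^j)|+|w_2(\lambda^j)|=O(\alpha^{7/3})\qquad(j\ge2).
\end{equation}

For $j\ge1$, we have $w_3=-\phi(s)\Delta^2+O(\alpha^{7/3})$ at $\lambda^j$ and $\nu^j$, and $\|z(\lambda^j)\|=\Delta+O(\alpha^{4/3})$. The gap is the sum of the nonnegative terms $|w_i|-\lambda_iw_i$. With $h_j=(1+\lambda_3^j)\phi(s)-\rho_h$, it follows that
\begin{equation}\label{ratio}
\frac{G(\lambda^j)}{\|z(\lambda^j)\|^2}-\rho_h\ \begin{cases}\ge h_j-K\alpha^{1/3},&j\ge1,\\ \le h_j+K\alpha^{1/3},&j\ge2.\end{cases}
\end{equation}
The projection acts coordinatewise, so $|\mu_3^{j+1}-\mu_3^j|\le\sigma(j+1)|w_3(\nu^j)|$. Also $w_3(\nu^0)=O(\alpha^{4/3})$ by \eqref{w3}. Summing and taking convex combinations gives $|h_j-h_0|\le K(\alpha^{4/3}+j^2\alpha^2)$.

The test is passed at $J$, so $h_J\le K\alpha^{1/3}$. As $h_0\ge\alpha^{1/4}$, this forces $J\ge c\sqrt{h_0}/\alpha\ge3$. The test fails at $J-1$, so $h_{J-1}\ge-K\alpha^{1/3}$ by \eqref{ratio}. Since $|h_J-h_{J-1}|\le2\gamma_{J-1}\le K\alpha^{7/8}$, we get $h_J=O(\alpha^{1/3})$.

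The formulas for $\alpha_+$ and $s_+$ follow from $x^+-x_\star=v(\bar\lambda)$, \eqref{w3} and \eqref{wfine}. Finally, $\|B^\top\bar\lambda\|=O(\alpha)$ gives $|\bar\lambda_1|,|\bar\lambda_2|\le K\alpha\le\alpha_+^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $x^k=(1+\alpha_k,1+\alpha_ks_k)$ and take $\bar\alpha$ small. We claim that for every $k$:
\begin{itemize}
\item[(i)] $0<\alpha_k<\bar\alpha$ and $2\alpha_k^\eta\le s_k\le1/10$;
\item[(ii)] call $k$ starts with $|\lambda^0_1|,|\lambda^0_2|\le\alpha_k^{1/3}$ and with margin at least $\rho_h\alpha_k^\eta$.
\end{itemize}
If (i) holds and $\lambda^0=0$, then (ii) holds, because the margin is at least $\frac4{15}-\frac14=\frac1{60}$ while $\rho_h\alpha_k^\eta\le\frac1{80}$. This proves the claim for $k=0$.

Suppose that it holds for $k$. Then Lemma \ref{lem:call} applies. Since $s_k^2\ge4\alpha_k^{1/5}$, the lemma gives
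\[
\alpha_k^2/4\le\alpha_{k+1}\le\alpha_k^2,\qquad2\alpha_{k+1}^\eta\le s_k^2/2\le s_{k+1}\le2s_k^2\le s_k/5.
\]
This proves (i) for $k+1$, and hence (ii) for a cold start. For a warm start, the lemma bounds the first two coordinates of the new $\lambda^0$. It also shows that the new margin is at least
\[
\rho_h\frac{\phi(s_{k+1})-\phi(s_k)}{\phi(s_k)}-K\alpha_k^{1/3}\ge\frac65\rho_hs_k-K\alpha_k^{1/3}\ge\rho_hs_k\ge\rho_h\alpha_{k+1}^\eta.
\]
The claim follows.

We have $\alpha_k\le\Delta_k\le2\alpha_k$, so $\Delta_{k+1}\ge c\Delta_k^2$. Lemma \ref{lem:call} gives $J_k\ge c\Delta_k^{-(1-\eta)}$ for a warm start. For a cold start the margin is at least $1/60$, so $J_k\ge c/\Delta_k$. If $\epsilon<\Delta_0$ and $k=k_\epsilon-1$, then $c\Delta_k^2\le\Delta_{k+1}\le\epsilon$, and $J(\epsilon)\ge J_k$ gives the first bound on $J(\epsilon)$. The second follows from $J(\Delta_k/2)\ge J_k$.
\end{proof}

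\subsection{Proof of Theorem \ref{thm:gauss}}
All indices are regular, and $e_0\le K\Delta$ by \eqref{e0}. Summing $\|\mu^{j+1}-\mu^j\|\le(j+1)e_j$ with the help of Lemma \ref{lem:linear} gives
\begin{equation}\label{travel}
\|\lambda^j\|\le K(\Delta+j^2\Delta^2).
\end{equation}
Let $\lambda$ be the accepted multiplier. Theorem \ref{thm:inner}(c) gives $\|z(\lambda)\|\le K\Delta$, so $G(\lambda)\le K\Delta^2$ by (HACC). Then $\|v(\lambda)\|\le K\Delta^2$ by \eqref{below} and \eqref{vH}. Consequently
\[
\|w(\lambda)\|_1\ge\tfrac L2\varrho\Delta^2-K\Delta^3,\qquad(1-\|\lambda\|_\infty)\|w(\lambda)\|_1\le G(\lambda)\le\tfrac L2\rho_h\Delta^2+K\Delta^3.
\]
Thus $\|\lambda\|_\infty\ge1-\rho_h/\varrho-K\Delta$, and \eqref{travel} proves the first claim.

In the Gaussian case, let $m/n\to\infty$. Then $L\to2$ in probability, and Assumption \ref{as:sharp} holds with $\lambda_s=\|x_\star\|/C$ with probability tending to one \cite{DR}. Let $\theta\approx0.674$ be the median of $|a_i^\top\hat u|$, and put $\lambda_i=\sign(|a_i^\top\hat u|-\theta)$. With $\varphi$ the standard normal density,
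\[
\mathbb E[\lambda_i(a_i^\top\hat u)^2]=4\theta\varphi(\theta)>0.85.
\]
Since $\hat u\perp x_\star$ and $\mathbb E\lambda_i=0$, the vectors $\lambda_i(a_i^\top x_\star)a_i$ have mean zero. So $\mathbb E\|B_\star^\top\lambda\|^2=4(n+2)\|x_\star\|^2/m$. A minimizer $v$ in the definition of $\varrho$ satisfies $\lambda_s\|v\|\le\|B_\star v\|_1\le\frac2m\|A\hat u\|^2\le L$. Hence
\[
\frac L2\varrho\ge\frac1m\sum_i\lambda_i(a_i^\top\hat u)^2-\frac L{\lambda_s}\|B_\star^\top\lambda\|.
\]
The right-hand side tends to $4\theta\varphi(\theta)$ in probability.\qed

\section{Conclusion}\label{sec:conclusion}
Near a sharp solution, dual FISTA computes a quadratically accurate proximal linear step in logarithmically many iterations. Any polynomial cost comes from the certificate. For (LACC), this cost is caused by averaging the outlier multipliers, and a warm start removes it. For (HACC), it is caused by the linearization error and survives a warm start, but a slightly weaker test removes it.

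Our logarithmic bounds are asymptotic. Their lower-order terms depend on the run and on the smallest nonzero outlier. The lower bounds concern FISTA with the constant inner step size analyzed in \cite{ZMX}, and we do not claim them for other inner solvers or for backtracking.

\end{document}
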